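# The Nyquist rate of fixed point sensors for the heat equation in $\mathbb R^d$, $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe the heat equation in $\mathbb R^d$, $d\ge 2$, during a time $T$ at a separated set of fixed sensors of density at most one. We ask when the final state can be recovered at bounded cost. Let the spectrum of the solution lie in $k\Omega$, where $\Omega$ is a convex body around the origin. As $k\to\infty$, the critical time is $\pi^{-1}\log k$ if $d=2$, and $\kappa(\Omega)k^{d-2}$, with an explicit constant, if $d\geq3$. Below $1-\eta$ times this value, the cost of every such set grows faster than any power of $k$. Above $1+\eta$ times this value, an explicit periodic set, depending on $\eta$, has bounded cost.

For general $L^2$ data and large $T$, the best error in an asymptotic observability identity of bounded cost lies between $\exp(-e^{2\pi(1+\eta)T})$ and $\exp(-e^{2\pi(1-\eta)T})$ in the plane. For $d\geq 3$ it is $\exp(-T^{d/(d-2)})$, up to a constant factor in the exponent. The same laws give the fastest decay that fixed point actuators can produce with bounded energy.

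**Keywords.** Heat equation, Beurling density, dynamical sampling, observability, pointwise control.

**Mathematics Subject Classification.** 35K05, 93B07, 94A20.

## 1. Introduction

Landau's theorem [La] extends the Nyquist rate to irregular sampling. If the functions with spectrum in a bounded set $\Omega\subset\mathbb R^d$ can be stably recovered from their values on a separated set $\Lambda$, then
$$D^-(\Lambda):=\liminf_{R\to\infty}\,\inf_{x\in\mathbb R^d}\frac{\#(\Lambda\cap Q_R(x))}{(2R)^d}\ \ge\ \frac{|\Omega|}{(2\pi)^d}.$$
Here $Q_R(x)$ is the cube with centre $x$ and side $2R$. This paper finds the corresponding law for time series of solutions to
$$\partial_tu=\Delta u\quad\text{in }\mathbb R^+\times\mathbb R^d,\qquad u(0)\in L^2(\mathbb R^d).\tag{1.1}$$

Our starting point is the asymptotic observability identity of G. Wang, M. Wang and Y. Zhang [WWZ]. It recovers $u(T)$ from its values on $\mathbb Z^d/N$ with an error $O(e^{-TN^2})\|u(0)\|$ when $TN^2\geq1$. On these lattices the error cannot be removed for general data [WZZ]. We ask how small it can be made when the sensors are placed in the best way and record throughout $(0,T)$.

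We always assume $d\geq2$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ and $B_r$ for the closed ball of radius $r$ about $0$. A *body* is a compact convex set with $0$ in its interior. An *array* is a set $\Lambda\subset\mathbb R^d$ with $D^-(\Lambda)\le1$ whose points are at mutual distance at least some $\delta>0$. Every separated set becomes an array after a dilation. Put
$$\|u\|_{\Lambda,T}^2:=\int_0^T\sum_{x\in\Lambda}|u(t,x)|^2\,dt .$$
The *costs* $\mathcal A(T,\Omega)$ and $\mathcal C(T,\varepsilon)$ of $\Lambda$ are the least constants in $[0,\infty]$ such that the solutions of (1.1) satisfy
$$\|u(T)\|\le \mathcal A(T,\Omega)\,\|u\|_{\Lambda,T}\quad\text{whenever }\operatorname{supp}\widehat{u(0)}\subset\Omega,$$
$$\|u(T)\|\le \mathcal C(T,\varepsilon)\,\|u\|_{\Lambda,T}+\varepsilon\|u(0)\|\quad\text{for all }u(0)\in L^2(\mathbb R^d).$$
Both are nonincreasing in $T$.

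For a body $\Omega$ and $\mu>0$, define
$$V_\Omega(\mu):=\frac1{(2\pi)^d}\int_\Omega\log\left|\frac{|\xi|^2+\mu}{|\xi|^2-\mu}\right|d\xi,\qquad \kappa(\Omega):=\sup_{\mu>0}\frac{V_\Omega(\mu)}{\mu}.$$
By Lemma 5.1 in the Appendix, $\kappa(\Omega)$ is finite for $d\ge3$, and
$$\kappa(\Omega)=\frac{2}{(2\pi)^d}\int_\Omega\frac{d\xi}{|\xi|^2}\qquad\text{if }d=3,4.\tag{1.2}$$
Set
$$T_*(k):=\frac{\log k}{\pi}\quad(d=2),\qquad T_*(k):=\kappa(\Omega)\,k^{d-2}\quad(d\ge3).$$
For each $\eta\in(0,\frac12)$, Section 2.2 constructs an explicit periodic array $\Lambda_\eta$ of density one. It depends only on $d$ and $\eta$. Our main results are the next two theorems.

**Theorem 1.1.** *Let $\Omega$ be a body and $\eta\in(0,\frac12)$.*

*(i) For $\Lambda=\Lambda_\eta$ there is $C$ such that $\mathcal A(T,k\Omega)\le C$ whenever $k\geq C$ and $T\ge(1+\eta)T_*(k)$.*

*(ii) For every array there is $c=c(d,\delta,\eta,\Omega)>0$ such that, whenever $k\ge1/c$ and $0<T\le(1-\eta)T_*(k)$,*
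$$\mathcal A(T,k\Omega)\ge \exp(ck^{2\eta})\quad(d=2),\qquad \mathcal A(T,k\Omega)\ge\exp(ck^d)\quad(d\ge3).$$

**Theorem 1.2.** *Let $\eta\in(0,\frac12)$. The following hold with constants $c,C>0$ depending only on $d,\eta,\delta$.*

*(i) Let $d=2$, $T\geq C$ and $\gamma_\pm:=e^{-2\pi(1\pm\eta)T}$. For $\Lambda=\Lambda_\eta$,*
$$\mathcal C(T,\varepsilon)\le C\varepsilon^{-\gamma_-}\qquad\text{for all }\varepsilon\in(0,1).$$
*In particular, the cost is bounded uniformly in $T$ at $\varepsilon=\exp(-e^{2\pi(1-\eta)T})$. For every array,*
$$\mathcal C(T,\varepsilon)\ge e^T\varepsilon^{-\gamma_+}\qquad\text{if }0<\varepsilon\le\exp(-e^{2\pi(1+\eta)T}).$$

*(ii) Let $d\ge3$ and $T\ge C$. For $\Lambda=\Lambda_\eta$,*
$$\mathcal C(T,\varepsilon)\le C\qquad\text{if }\varepsilon\ge\exp(-cT^{d/(d-2)}).$$
*For every array,*
$$\mathcal C(T,\varepsilon)\ge1/\varepsilon\qquad\text{if }0<\varepsilon\le\exp(-CT^{d/(d-2)}).$$

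*(iii) If $\mathcal C(T,\varepsilon)<\infty$, there are linear operators $\mathcal M:L^2(0,T;\ell^2(\Lambda))\to L^2(\mathbb R^d)$ and $\mathcal R:L^2(\mathbb R^d)\to L^2(\mathbb R^d)$, with $\|\mathcal M\|\le\sqrt2\,\mathcal C(T,\varepsilon)$ and $\|\mathcal R\|\le\sqrt2\,\varepsilon$, such that*
$$u(T)=\mathcal M\big(u|_{(0,T)\times\Lambda}\big)+\mathcal R\,u(0)\qquad\text{whenever }\|u\|_{\Lambda,T}<\infty.$$

Some comments on these results follow.

**(a1)** Suppose the sensors are at $\Lambda/N$, with density $N^d$. By scaling, $T$ is replaced by $TN^2$, $k$ by $k/N$, and the observation by $N^{1-d/2}\|u\|_{\Lambda/N,T}$. For $d\geq3$ the critical relation becomes
$$\text{density}\times\text{time}=\kappa(k\Omega).$$
For the ball $B_k\subset\mathbb R^3$, one snapshot needs density $k^3/(6\pi^2)$. The critical density for time series is $k/(\pi^2T)$ in the limit $k/N\to\infty$.

**(a2)** Time series do not help on the cubic lattice. The solution $e^{-\pi^2t}\sin\pi x_1$ vanishes on $\mathbb Z^d$. Cutting off its initial value at a large scale gives $\mathcal C(T,\varepsilon)=\infty$ for $\varepsilon<e^{-\pi^2T}$ (compare [LV]). The array $\Lambda_\eta$ is an irrational lattice together with a small proportion of extra sensors.

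**(a3)** By Theorem 1.2, no separated set in $\mathbb R^d$, $d\ge2$, gives exact observability in any time. In the plane, $\Lambda_\eta$ nevertheless gives the Hölder estimate
$$\|u(T)\|\le C\|u\|_{\Lambda,T}^{1/(1+\gamma_-)}\|u(0)\|^{\gamma_-/(1+\gamma_-)}\qquad (T\geq C).$$
The constants $1/\pi$, $\kappa(\Omega)$ and $2\pi$ are sharp. We do not determine the best constant in the exponent in Theorem 1.2(ii).

**(a4)** Observable sets of positive measure are exactly the thick sets [EV, WWZZ]. For observable sets of measure zero, see [GLMO, HWW]. One point can observe an interval [Do], but finitely many points cannot observe a bounded domain in higher dimension. This is the classical Müntz obstruction (see [AI, GLMO]).

Trading sensors for time samples is the subject of dynamical sampling [LV, ADK]. The closest work is [AGH], which treats recovery of a band-limited *initial* datum on the line. It bounds the gaps between sensors in terms of the condition number, and gives non-matching upper and lower estimates for that number on grids. We know of no earlier sharp density–time threshold for arbitrary arrays.

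**(a5)** Several tools below are classical. These are Blaschke products in moment problems and their matrix versions [FR, AI], the iteration of [LR], and the addition of sparse samples to a lattice [ADK]. Bounds for Gramians in terms of eigenvalues appear in [BT, Ol]. Two steps are specific to this paper. Proposition 2.2 is a Landau-type inequality valid for every array. Lemma 2.3 confines almost all resonances of an irrational lattice to one residue class, so that a few extra sensors resolve them without loss in the constant.

Section 2 proves Theorem 1.1, and Section 3 deduces Theorem 1.2. Section 4 gives the application to control. The Appendix contains the estimates for $V_\Omega$.

## 2. Proof of the sampling theorem

The letters $c,C$ denote positive constants that may change from line to line. Sobolev's inequality on the unit balls about the sensors gives
$$\sum_{x\in\Lambda}|f(x)|^2\le C(d,\delta)\,\|f\|^2_{H^d(\mathbb R^d)}.\tag{2.1}$$

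### 2.1. A Landau-type inequality for arbitrary arrays

**Lemma 2.1.** *Let $H$ be a self-adjoint operator on a finite-dimensional Hilbert space $X$, with eigenvalues $\lambda_j\in[1,K]$. Let $S:X\to\mathbb C^m$ be linear, and suppose that*
$$|e^{-TH}f|\le A\,\|Se^{-tH}f\|_{L^2(0,T)}\qquad(f\in X).\tag{2.2}$$
*If $0<\mu\le K$ and $|\lambda_j-\mu|\ge1$ for all $j$, then*
$$\frac1m\sum_j\log\left|\frac{\lambda_j+\mu}{\lambda_j-\mu}\right|\le\mu T+\log\big(1+4K\|S\|A\big).$$

*Proof. Step 1. Some output is close to a pure exponential.*

The Gramian $G=\int_0^\infty e^{-tH}S^*Se^{-tH}dt$ is invertible by (2.2), and $HG+GH=S^*S$. Put
$$Y=\sqrt{2\mu}\,G^{-1/2}(H+\mu)^{-1}S^*,\qquad \Theta=(H-\mu)(H+\mu)^{-1}.$$
For $v\in\mathbb C^m$, orthogonal projection onto the space of outputs gives
$$2\mu\min_{f\in X}\|e^{-\mu t}v-Se^{-tH}f\|_{L^2(0,\infty)}^2=\langle(I-Y^*Y)v,v\rangle.$$
Since $(H+\mu)G(H+\mu)-2\mu S^*S=(H-\mu)G(H-\mu)$, we have
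$$I-YY^*=G^{-1/2}\Theta G\Theta G^{-1/2}.$$
Hence $\det(I-Y^*Y)=\det(I-YY^*)=(\det\Theta)^2$. The least eigenvalue of the nonnegative $m\times m$ matrix $I-Y^*Y$ is therefore at most $b^2$, where $b=|\det\Theta|^{1/m}$. So there are a unit vector $v$ and an output $y(t)=Se^{-tH}f$ with
$$\|y-e^{-\mu t}v\|_{L^2(0,\infty)}\le b/\sqrt{2\mu}.\tag{2.3}$$

*Step 2. This output is small after time $T$.*

Let $h=1/K$ and $g=(e^{-hH}-e^{-h\mu})f$. The output of $g$ is $y(t+h)-e^{-h\mu}y(t)$. By (2.3), its norm is at most $2b/\sqrt{2\mu}$. Since $|e^{-h\lambda_j}-e^{-h\mu}|\ge h/e$, applying (2.2) to $g$ gives
$$|e^{-TH}f|\le 2eKAb/\sqrt{2\mu}.$$
As $H\ge1$, it follows that
$$\|y\|_{L^2(T,\infty)}\le 2^{-1/2}\|S\|\,|e^{-TH}f|\le4K\|S\|Ab/\sqrt{2\mu}.$$
Now restrict (2.3) to $(T,\infty)$. This yields $e^{-\mu T}\le b\,(1+4K\|S\|A)$, which is the assertion. ∎

**Proposition 2.2.** *Let $\Lambda$ be an array, $K\geq 2$, and $\Omega\subset B_{\sqrt K}$ a body. For all $T>0$ and $0<\mu\le K$,*
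$$V_\Omega(\mu)\le\mu T+\log\big(1+\mathcal A(T,\Omega)\big)+C(d,\delta)\,K^{d/2-1}\log K.\tag{2.4}$$

*Proof.* We may assume $A:=\mathcal A(T,\Omega)<\infty$.

*Step 1. A periodic model.* For small $\varrho>0$, let
$$\Omega'=\{\xi\in\Omega:\ \operatorname{dist}(\xi,\partial\Omega)\ge\varrho,\ |\xi|\ge1,\ \big||\xi|^2-\mu\big|\ge1\}.$$
Choose a sequence of cubes $Q'$ of half-side $R'\to\infty$ such that $m:=\#(\Lambda\cap Q')\le(1+o(1))|Q'|$. Let $Q$ be the concentric cube of half-side $R=R'-\sqrt{R'}$.

Let $X\subset L^2(Q)$ be spanned by the periodic functions $e^{i\xi_j\cdot x}$ with $\xi_j\in\Omega'\cap(\pi/R)\mathbb Z^d$. Let $H=-\Delta$ on $X$, and let $S$ be restriction to $\Lambda\cap Q'$. Sobolev's inequality and periodicity give
$$\|S\|\le CK^{d/2},\qquad \sup|f|\le CK^{d/2}|f|_X .$$

*Step 2. The model satisfies (2.2) with constant $2A$.*

Take a Schwartz function $\varphi$ with $\|\varphi\|=1$ and $\operatorname{supp}\hat\varphi\subset B_\varrho$, and put $\varphi_z=\varphi(\cdot-z)$. Let $f=\sum a_je^{i\xi_j\cdot x}$ and $w(t)=e^{-tH}f$. The solution $u_z(t)=e^{t\Delta}(\varphi_zf)$ has spectrum in $\Omega$. The Fourier transform of $u_z(t)-\varphi_zw(t)$ is
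$$\sum_ja_j\big(e^{-t|\xi|^2}-e^{-t|\xi_j|^2}\big)\hat\varphi(\xi-\xi_j)\,e^{-iz\cdot(\xi-\xi_j)}.$$
The terms are orthogonal as functions of $z\in Q$. Therefore
$$\int_Q\|u_z(t)-\varphi_zw(t)\|_{H^d}^2\,dz\le C_{K,T}\,\varrho^2|f|_X^2\qquad(0\le t\le T).$$

By periodicity, $\int_Q\|\varphi_zw(T)\|^2dz=|w(T)|_X^2$. The sensors outside $Q'$ are at distance at least $\sqrt{R'}$ from $Q$. So the decay of $\varphi$ gives, as $R\to\infty$,
$$\int_Q\sum_{x\in\Lambda}|\varphi_z(x)w(t,x)|^2dz\le|Sw(t)|^2+o(1)|f|_X^2.$$
Take the norm in $L^2(Q,dz)$ of the inequality $\|u_z(T)\|\le A\|u_z\|_{\Lambda,T}$. With (2.1), we obtain
$$|w(T)|_X\le A\|Sw\|_{L^2(0,T)}+\big(C_{K,T}(1+A)\varrho+o(1)\big)|f|_X .$$
Since $|f|_X\le e^{TK}|w(T)|_X$, the last term is at most $\frac12|w(T)|_X$ if $\varrho$ is small and then $R$ is large.

*Step 3. Passage to the limit.* Apply Lemma 2.1, multiply by $m/|Q|$, and let $R\to\infty$. The Riemann sums converge, so
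$$\frac1{(2\pi)^d}\int_{\Omega'}\log\left|\frac{|\xi|^2+\mu}{|\xi|^2-\mu}\right|d\xi\le\mu T+\log(1+CK^{d/2+1}A).$$
Now let $\varrho\to0$. In polar coordinates, the omitted regions $|\xi|<1$ and $||\xi|^2-\mu|<1$ contribute at most $CK^{d/2-1}\log K$ to $V_\Omega(\mu)$. ∎

### 2.2. The arrays $\Lambda_\eta$ and their resonances

Fix a positive definite symmetric matrix $P$ whose entries $P_{ij}$, $i\le j$, are real algebraic numbers, linearly independent over $\mathbb Q$. Fix $\beta\in\mathbb R^d$ such that $1,\beta_1,\dots,\beta_d$ are algebraic and linearly independent over $\mathbb Q$. Suitable rational multiples of square roots of distinct primes will do for both. We shall use Liouville's inequality: a nonzero integer combination of fixed algebraic numbers, with coefficients bounded by $Z\ge2$, has modulus at least $Z^{-C}$.

Put $\omega=\eta/8$. Choose an odd integer $q\geq3$ with $\alpha:=1+dq^{-d}\le1+\omega$. Let $W$ be the positive multiple of $P^{-1/2}$ with $\det W=q^d+d$. Define
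$$\mathcal F=\big\{j/q:\ j\in\{0,\dots,q-1\}^d\big\}\cup\{\beta,2\beta,\dots,d\beta\},\qquad\Lambda_\eta=W(\mathbb Z^d+\mathcal F).$$
The $q^d+d$ points of $\mathcal F$ are distinct modulo $\mathbb Z^d$. Hence $\Lambda_\eta$ is separated and has density one. In Sections 2.2 and 2.3 we take $\Lambda=\Lambda_\eta$, and all constants depend only on $d$ and $\eta$.

Let $K\ge2$, and let $u$ have spectrum in a body $\Omega\subset B_{\sqrt K}$. For $\theta\in[0,1)^d$ and $n\in\mathbb Z^d$, put
$$\xi_n=2\pi W^{-1}(\theta+n),\quad\lambda_n=|\xi_n|^2,\quad c_n=\widehat{u(0)}(\xi_n),\quad I=\{n:\xi_n\in\Omega\}.$$
Define $y=(y_r)_{r\in\mathcal F}$ by
$$y_r(t)=\sum_{n\in I}c_ne^{2\pi in\cdot r}e^{-\lambda_nt}.$$
Fourier inversion, and Parseval's formula on each coset $W(\mathbb Z^d+r)$, give fixed constants $c',c''>0$ with
$$\|u(t)\|^2=c'\!\int_{[0,1)^d}\sum_{n\in I}|c_n|^2e^{-2\lambda_nt}d\theta,\qquad\sum_{x\in\Lambda}|u(t,x)|^2=c''\!\int_{[0,1)^d}|y(t)|^2d\theta.\tag{2.5}$$

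The estimates below are uniform in $\theta$ and $\Omega$. Note that $|n|\le C\sqrt K$ on $I$.

A *class* is a set $I_s=\{n\in I:n\equiv s\bmod q\}$. Its frequencies lie in a translated lattice of covolume $(2\pi)^d/\alpha$. A neighbourhood of fixed width of the boundary of a convex subset of $B_{\sqrt K}$ has volume $O(K^{(d-1)/2})$. Therefore
$$\#\{n\in I_s:\lambda_n\le x\}=\frac{\alpha\,|\Omega\cap B_{\sqrt x}|}{(2\pi)^d}+O(K^{(d-1)/2})\qquad(0\le x\le K).\tag{2.6}$$

Call distinct $n,n'\in I$ *resonant* if $|\lambda_n-\lambda_{n'}|<K^{-p}$, where $p$ is fixed by the next lemma. Call $n$ *good* if it is not resonant with any index of its own class.

**Lemma 2.3.** *If $p=p(d,\eta)$ is large enough, then:*

*(i) each $n\in I$ is resonant with at most $d$ indices;*

*(ii) there is a class $I_{s_0}$ outside which all but $CK^{(d-1)/2}$ indices are good.*

*Proof.* We identify a vector $v$ with the linear form $x\mapsto v\cdot x$, so that a product $vw$ is a quadratic form. For a resonant pair, put $v=n-n'$ and $w=n+n'$. Then
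$$|v^TPw+2v^TP\theta|\le CK^{-p}.$$
Choose resonant pairs whose differences $v_1,\dots,v_r$ form a basis of the span of all such differences. Let $w_1,\dots,w_r$ be the corresponding sums.

For any resonant pair, Cramer's rule gives integers $t\ne0$ and $t_i$, bounded by $K^C$, with $tv=\sum t_iv_i$. Eliminating $\theta$, we get
$$\Big|t\,v^TPw-\sum_i t_i\,v_i^TPw_i\Big|\le K^{C-p}.$$
The expression on the left is an integer combination of the $P_{ij}$, $i\le j$. Its coefficients are those of the quadratic form $t\,vw-\sum t_iv_iw_i$, and they are bounded by $K^C$. For large $p$, Liouville's inequality forces them all to vanish. Thus there is a linear map $\mathcal L$ from $\mathbb R^d$ to the quadratic forms such that
$$vw=\mathcal L(v)\qquad\text{for every resonant pair.}\tag{2.7}$$

(i) Let $\mathcal N$ consist of an index $n_0$ and the indices resonant with it. By (2.7),
$$(n\cdot x)^2=(n_0\cdot x)^2+\mathcal L(n-n_0)(x)\qquad(n\in\mathcal N).$$
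So every product of two coordinates of $n$ agrees on $\mathcal N$ with an affine function. By induction on the degree, so does every polynomial. Every function on the finite set $\mathcal N$ is the restriction of a polynomial. Hence $\#\mathcal N\le d+1$.

(ii) By (2.7), $v$ determines $w$, and hence the pair. If $r<d$, the differences lie in a hyperplane. There are then only $O(K^{(d-1)/2})$ resonant pairs, and we are done.

Let $r=d$. For $a,b\in\mathbb R^d$, consider the cubic polynomial
$$v\mapsto\mathcal L(v)\big((v\cdot b)a-(v\cdot a)b\big).$$
By (2.7), it vanishes at every resonant difference. A nonzero cubic has $O(K^{(d-1)/2})$ integer zeros in $B_{C\sqrt K}$. So we are done unless all these cubics vanish identically.

In that case $\mathcal L(v)$ vanishes on $v^\perp$ for every $v\neq0$. Take $v=v_1+\tau v_i$ with $i\ge2$ and $\tau\in\{1,2\}$. Then
$$\mathcal L(v)=vw_1+\tau v_i(w_i-w_1).$$
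The form $v_i$ does not vanish identically on $v^\perp$, so $w_i-w_1$ is a multiple of $v$. This holds for both values of $\tau$, so $w_i=w_1$.

Thus $\mathcal L(v)=vw_1$ for all $v$, and every resonant pair has $n+n'=w_1$. If $n\equiv n'\bmod q$, then $2n\equiv w_1\bmod q$. Since $q$ is odd, this determines the class of $n$. ∎

### 2.3. Estimates for band-limited solutions

Let $1\le M\le K$ and $E=K^{(d-1)/2}\log K$. Put
$$\sigma=\frac1{2\pi}\log\frac KM+1\quad(d=2),\qquad\sigma=\kappa(\Omega)\quad(d\ge3).$$
The next proposition reaches the sharp time, but at a large cost.

**Proposition 2.4.** *There is $C_1$ such that, for $K\geq2$ and every body $\Omega\subset B_{\sqrt K}$,*
$$\mathcal A(t,\Omega)\le e^{Mt}\qquad\text{if }t\ge\alpha\sigma+1+C_1E/M.\tag{2.8}$$

*Proof.* Factors $K^C$ will be absorbed into $e^{CE}$.

*Step 1. Blaschke products.* For $0\le\lambda\le K$, define
$$U(\lambda)=\frac1{(2\pi)^d}\int_\Omega\log\frac{|\xi|^2+\lambda+2M}{\big||\xi|^2-\lambda\big|}\,d\xi .$$
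If $d\ge3$, then $U(\lambda)\le V_\Omega(\lambda)+2M(2\pi)^{-d}\int_\Omega|\xi|^{-2}d\xi$. If $d=2$, shifting the variable $|\xi|^2$ by $M$ gives $U(\lambda)\le V_{B_{\sqrt{K+M}}}(\lambda+M)$. In both cases Lemma 5.1 yields
$$U(\lambda)\le\sigma(\lambda+M).\tag{2.9}$$

Let $J\subset I$ differ from a class by $O(K^{(d-1)/2})$ elements, and put
$$b_J(z)=\prod_{n\in J}\frac{\lambda_n-z}{\lambda_n+z+2M}.$$
We claim that, for $0\le\lambda\le K$,
$$|b_J(\lambda)|\le e^{-\alpha U(\lambda)+CE},\tag{2.10}$$
$$|b_J(\lambda)|\ge e^{-\alpha U(\lambda)-CE}\quad\text{if }|\lambda-\lambda_n|\ge K^{-p}\text{ for all }n\in J.\tag{2.11}$$
Let $g(x)=\log(x+\lambda+2M)-\log\max\{|x-\lambda|,K^{-p}\}$. Then $-\log|b_J(\lambda)|\ge\sum_{n\in J}g(\lambda_n)$, with equality under the condition in (2.11). The supremum norm and the total variation of $g$ on $[0,K]$ are $O(\log K)$. Integration by parts and (2.6) give
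$$\sum_{n\in J}g(\lambda_n)=\frac{\alpha}{(2\pi)^d}\int_\Omega g(|\xi|^2)\,d\xi+O(E)=\alpha U(\lambda)+O(E).$$
This proves the claim.

As a function of $z+M$, $b_J$ is a Blaschke product of the right half-plane. By the Paley–Wiener theorem,
$$\frac{b_J(z)}{z+M+1}=\int_0^\infty h(t)e^{-(z+M)t}dt\qquad\text{with }\|h\|_{L^2}\le1 .$$
Hence, for any coefficients $a_n$,
$$\Big|\sum_{n\in I}\frac{a_nb_J(\lambda_n)}{\lambda_n+M+1}\Big|\le\Big\|\sum_{n\in I}a_ne^{-(\lambda_n+M)t}\Big\|_{L^2(0,\infty)}.\tag{2.12}$$
Write $\mathcal Y=\|e^{-Mt}y\|_{L^2(0,\infty)}$. The next two steps prove
$$|c_{n_0}|\,e^{-\alpha U(\lambda_{n_0})}\le e^{CE}\,\mathcal Y\qquad\text{for all }n_0\in I.\tag{2.13}$$

*Step 2. Good indices.* Let $n_0\in I_s$ be good. The lattice sensors separate the classes, because
$$\sum_{n\in I_s}c_ne^{-\lambda_nt}=q^{-d}\sum_{j\in\{0,\dots,q-1\}^d}e^{-2\pi is\cdot j/q}\,y_{j/q}(t).$$
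Apply (2.12) to this sum with $J=I_s\setminus\{n_0\}$. Only the term $n_0$ survives, and (2.11) gives (2.13).

*Step 3. The remaining indices.* Suppose $n_0$ is not good. Let $\mathcal N$ consist of $n_0$ and all indices resonant with it. Put $\zeta_n=e^{2\pi in\cdot\beta}$ and
$$\psi(\zeta)=\prod_{n\in\mathcal N\setminus\{n_0\}}\frac{\zeta-\zeta_n}{\zeta_{n_0}-\zeta_n}=\sum_{l=0}^d\psi_l\zeta^l.$$
The degree is at most $d$ by Lemma 2.3(i), and $|\psi_l|\le K^C$ by Liouville's inequality. The extra sensors give access to
$$\sum_{n\in I}\psi(\zeta_n)c_ne^{-\lambda_nt}=\sum_{l=0}^d\psi_l\,y_{l\beta}(t).$$
Apply (2.12) to this sum with
$$J=\big(I_{s_0}\cup\{n\in I:n\text{ is not good}\}\big)\setminus\mathcal N .$$
By Lemma 2.3, this set differs from $I_{s_0}$ by $O(K^{(d-1)/2})$ elements.

The terms with $n\in J$ vanish because of $b_J$. Those with $n\in\mathcal N\setminus\{n_0\}$ vanish because of $\psi$. Every other $n\ne n_0$ is good, and for it Step 2 and (2.10) give $|c_nb_J(\lambda_n)|\le e^{CE}\mathcal Y$. Therefore $|c_{n_0}b_J(\lambda_{n_0})|\le e^{CE}\mathcal Y$. Now (2.11) gives (2.13).

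*Step 4. Reduction to a finite time.* By (2.9), (2.13) and (2.5),
$$e^{-\alpha\sigma M}\|u(\alpha\sigma)\|\le e^{CE}\Big(\int_0^\infty e^{-2Ms}\sum_{x\in\Lambda}|u(s,x)|^2ds\Big)^{1/2}.$$
For $s\ge\alpha\sigma+1$, (2.1) and smoothing bound the sum by $C\|u(\alpha\sigma)\|^2$. So there is $C_1$ such that, for $t\ge\alpha\sigma+1$,
$$\|u(\alpha\sigma)\|\le e^{\alpha\sigma M+C_1E}\big(\|u\|_{\Lambda,t}+e^{-Mt}\|u(\alpha\sigma)\|\big).$$
For $t$ as in (2.8), the first factor is at most $e^{Mt-1}$. Absorbing the last term gives $\|u(t)\|\le\|u(\alpha\sigma)\|\le e^{Mt}\|u\|_{\Lambda,t}$. ∎

We remove the large cost by iterating the following lemma.

**Lemma 2.5.** *Let $K\ge1$, $s\ge1$ and $A=\mathcal A(T,B_{\sqrt K})<\infty$. Every solution of (1.1) satisfies*
$$\|u(s+T)\|\le A\|u\|_{\Lambda,s+T}+C(1+A)e^{-(s-1)K}\|u(0)\|.$$

*Proof.* Let $u^\sharp$ be the part of $u$ with $|\xi|^2>K$. By (2.1) and Plancherel's formula, both $\|u^\sharp(s+T)\|$ and $\|u^\sharp(s+\cdot)\|_{\Lambda,\infty}$ are at most $Ce^{-(s-1)K}\|u(0)\|$. Apply the definition of $A$ to $(u-u^\sharp)(s+\cdot)$. ∎

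**Proposition 2.6.** *(i) Let $d\ge3$. There are $C$ and a function $r(K)=o(K^{d/2-1})$ such that, for large $K$ and every body $\Omega\subset B_{\sqrt K}$,*
$$\mathcal A(T,\Omega)\le C\qquad\text{if }T\ge(1+\eta/2)\kappa(\Omega)+r(K).$$

*(ii) Let $d=2$. There are $K_*,C_2,C$ such that, if $K_*\le M\le K$ and*
$$T\ge\frac{1+\eta/2}{2\pi}\log\frac KM+C_2,$$
*then $\mathcal A(T,B_{\sqrt K})\le Ce^{MT}$. If moreover $M=K_*$, then $\mathcal A(T,B_{\sqrt K})\le C$.*

*Proof.* Let $1/\omega\le M\le K$. Put $K_0=K$ and $K_{j+1}=K_j^{3/4}$. Let $\ell\geq 0$ be the first index with $K_{\ell+1}\le M$, so that $M\le K_\ell\le M^{4/3}$. Put
$$\Omega_0=\Omega,\quad\Omega_j=B_{\sqrt{K_j}}\ \ (j\ge1),\qquad M_j=\omega K_{j+1}\ \ (j<\ell),\quad M_\ell=M.$$
In case (ii) we take $\Omega=B_{\sqrt K}$.

Let $\sigma_j$ be the value of $\sigma$, and $t_j$ the least time allowed in (2.8), for $(\Omega_j,K_j,M_j)$. Since $M_j\ge\omega K_j^{3/4}$,
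$$t_j\le\alpha\sigma_j+1+CK_j^{d/2-5/4}\log K_j.\tag{2.14}$$
Define $T_\ell=t_\ell$ and $T_j=(1+\omega)t_j+2+T_{j+1}$ for $j<\ell$. Put $A_j=\mathcal A(T_j,\Omega_j)$.

Let $j<\ell$, and let $u$ have spectrum in $\Omega_j$. Proposition 2.4 gives
$$\|u(t_j)\|\le e^{\omega K_{j+1}t_j}\|u\|_{\Lambda,t_j}.$$
Apply Lemma 2.5 to $u(t_j+\cdot)$ with $(K,s,T)=(K_{j+1},\,2+\omega t_j,\,T_{j+1})$. The large factor cancels, and we obtain
$$1+A_j\le(1+A_{j+1})(1+Ce^{-K_{j+1}}).$$
The sum $\sum_{j<\ell}e^{-K_{j+1}}$ is bounded independently of $K$ and $M$. Hence
$$A_0\le Ce^{Mt_\ell},\qquad T_0\le(1+\omega)\sum_{j\le\ell}t_j+2\ell.$$
Here $t_\ell\le T_0$. Also, $t_\ell$ is bounded when $M$ is fixed, because $K_\ell\le M^{4/3}$.

(i) Take $M=1/\omega$. Then $\ell=O(\log\log K)$, and $\sigma_j\le CK^{\frac34(d/2-1)}$ for $j\ge1$. By (2.14),
$$T_0\le(1+\omega)^2\kappa(\Omega)+o(K^{d/2-1}).$$

(ii) The logarithms in the $\sigma_j$ telescope, so (2.14) gives
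$$T_0\le\frac{(1+\omega)^2}{2\pi}\log\frac KM+C(\ell+1).$$
For $j<\ell$ we have $\log(K_j/K_{j+1})\ge\frac14\log M$. Hence $\ell\le4\log(K/M)/\log M$. If $M\geq K_*$ with $K_*$ large, then $C\ell\le\frac\omega{2\pi}\log(K/M)$.

Since $(1+\omega)^2+\omega\le1+\eta/2$, both assertions follow. ∎

### 2.4. Proof of Theorem 1.1

Choose $a,b>0$ with $B_a\subset\Omega\subset B_b$. By scaling, $V_{k\Omega}(k^2\mu)=k^dV_\Omega(\mu)$, so that $\kappa(k\Omega)=k^{d-2}\kappa(\Omega)$.

(i) Apply Proposition 2.6 with $K=b^2k^2$. Use the body $k\Omega$ if $d\geq3$, and $M=K_*$ if $d=2$. For large $k$, the time required there is at most $(1+\eta)T_*(k)$.

(ii) Let $d\ge3$. The function $V_\Omega$ decreases on $[b^2,\infty)$. So there is $\mu_0\in(0,b^2]$ with $V_\Omega(\mu_0)\ge(1-\eta/2)\kappa(\Omega)\mu_0$. Apply (2.4) to $k\Omega$ with $K=b^2k^2$ and $\mu=\mu_0k^2$. This gives
$$\log\big(1+\mathcal A(T,k\Omega)\big)\ge\tfrac\eta2\kappa(\Omega)\mu_0k^d-Ck^{d-2}\log k.$$

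Let $d=2$. Apply (2.4) to $B_{ak}\subset k\Omega$ with $K=a^2k^2$ and $\mu=a^2k^{2\eta}$. Then $\frac1{2\pi}\log(K/\mu)=(1-\eta)T_*(k)\ge T$. By Lemma 5.1(i),
$$\log\big(1+\mathcal A(T,k\Omega)\big)\ge\frac{\log2}{2\pi}a^2k^{2\eta}-C\log k.$$
Both lower bounds follow for large $k$. ∎

## 3. The error in the asymptotic observability identity

*Proof of Theorem 1.2.* Write $L=\log(1/\varepsilon)$.

*Step 1. The upper bound in (i).* Put
$$\gamma_0=\exp\Big(-\frac{2\pi(T-2-C_2)}{1+\eta/2}\Big),\qquad K=C_3(L+1),\qquad M=\max\{K_*,\gamma_0K\},$$
where $C_3\ge K_*$ will be fixed below. For large $T$ we have $\gamma_0T\le\frac12$ and $M\leq K$. For either value of $M$, Proposition 2.6(ii) gives
$$A:=\mathcal A(T-2,B_{\sqrt K})\le Ce^{\gamma_0KT}.$$
Apply Lemma 2.5 with $s=2$. The error coefficient is at most $C(1+A)e^{-K}\le C'e^{-K/2}$. This is at most $\varepsilon$ for a suitable $C_3$ independent of $T$ and $\varepsilon$. Thus
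$$\mathcal C(T,\varepsilon)\le C\exp\big(C_3T\gamma_0(L+1)\big).$$
Since $(1+\eta/2)^{-1}>1-\eta$, we have $C_3T\gamma_0\le\gamma_-$ for large $T$.

*Step 2. The upper bound in (ii).* Let $K=c_0T^{2/(d-2)}$ with $c_0$ small. By Theorem 1.1(i), $\mathcal A(T/2,B_{\sqrt K})\le C$ for large $T$. Lemma 2.5 with $s=T/2$ gives bounded cost, with error coefficient
$$Ce^{-(T/2-1)K}\le\exp(-cT^{d/(d-2)}).$$

*Step 3. The lower bounds.* Put $K=L/(2T)$. In the stated ranges, both $L$ and $K$ are large. If $u$ has spectrum in $B_{\sqrt K}$, then
$$\varepsilon\|u(0)\|\le\varepsilon e^{TK}\|u(T)\|\le\tfrac12\|u(T)\|.$$
Hence $\mathcal A(T,B_{\sqrt K})\le2\,\mathcal C(T,\varepsilon)$.

If $d\ge3$, use (2.4) with $\mu=K$:
$$\log\big(1+2\,\mathcal C(T,\varepsilon)\big)\ge V_{B_1}(1)K^{d/2}-KT-CK^{d/2-1}\log K.$$
If $T\geq 1$ and $L/T^{d/(d-2)}$ is large, then $K$ and $K^{d/2-1}/T$ are large. The right side is then at least $4KT=2L$. This gives $\mathcal C(T,\varepsilon)\ge1/\varepsilon$.

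If $d=2$, use (2.4) with $\mu=Ke^{-2\pi T}$, and put $x=\gamma_+L\ge1$. By Lemma 5.1(i),
$$\log\big(1+2\,\mathcal C(T,\varepsilon)\big)\ge\frac{\log2}{4\pi T}\,e^{2\pi\eta T}x-C(\log x+T).$$
For large $T$, the right side is at least $x+T+2$ for all $x\ge1$. This gives $\mathcal C(T,\varepsilon)\ge e^T\varepsilon^{-\gamma_+}$.

*Step 4. The identity.* The linear map
$$\big(\mathcal C(T,\varepsilon)\,u|_{(0,T)\times\Lambda},\ \varepsilon u(0)\big)\longmapsto u(T)$$
has norm at most $\sqrt2$ on a subspace of $L^2(0,T;\ell^2(\Lambda))\oplus L^2(\mathbb R^d)$. Extend it by continuity to the closure of this subspace, and by zero on the orthogonal complement. Its two components, multiplied by $\mathcal C(T,\varepsilon)$ and $\varepsilon$ respectively, are $\mathcal M$ and $\mathcal R$. ∎

## 4. Application to controllability

Consider the system with fixed point actuators
$$\partial_ty-\Delta y=\sum_{x\in\Lambda}h_x(t)\,\delta_x,\qquad y(0)=y_0\in L^2(\mathbb R^d).$$
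By (2.1), each $h\in L^2(0,T;\ell^2(\Lambda))$ gives a solution in $C([0,T];H^{-d})$, and
$$\|y(t)\|_{H^{-d}}\le\|y_0\|+C\sqrt t\,\|h\|_{L^2(0,t;\ell^2)}.\tag{4.1}$$

**Lemma 4.1.** *If $\mathcal C(T,\varepsilon)<\infty$, each $y_0$ admits a control with $\|h\|\le\sqrt2\,\mathcal C(T,\varepsilon)\|y_0\|$ and $\|y(T)\|\le\sqrt2\,\varepsilon\|y_0\|$. Conversely, if each $y_0$ admits a control with $\|h\|\le A\|y_0\|$ and $\|y(T)\|\le\varepsilon\|y_0\|$, then $\mathcal C(T,\varepsilon)\le A$.*

*Proof.* For solutions of (1.1) with $u(0)\in H^d$,
$$\langle y(T),u(0)\rangle=\langle y_0,u(T)\rangle+\int_0^T\langle h(T-t),u(t)|_\Lambda\rangle\,dt .$$
By Theorem 1.2(iii), the choice $h(T-\cdot)=-\mathcal M^*y_0$ gives $y(T)=\mathcal R^*y_0$. For the converse, take $y_0=u(T)$. This proves the required inequality for $u(0)\in H^d$. For general data, apply it to $u(s+\cdot)$ and let $s\to0$. ∎

Say that $\Lambda$ *achieves the rate* $\Phi$ if there is $C$ such that each $y_0$ admits a control with
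$$\|h\|_{L^2(0,\infty;\ell^2)}\le C\|y_0\|,\qquad\|y(t)\|_{H^{-d}}\le Ce^{-\Phi(t)}\|y_0\|\quad(t\ge0).$$

**Theorem 4.2.** *Let $\eta\in(0,\frac12)$.*

*(i) If $d=2$, then $\Lambda_\eta$ achieves the rate $e^{2\pi(1-2\eta)t}$, and no array achieves the rate $e^{2\pi(1+\eta)t}$.*

*(ii) If $d\ge3$, then $\Lambda_\eta$ achieves the rate $ct^{d/(d-2)}$ for some $c>0$. There is $C=C(d,\delta)$ such that no $\delta$-separated array achieves the rate $Ct^{d/(d-2)}$.*

*Proof.* Let $d=2$. Fix a large $T$ for which $(2\gamma_-)^{-1}\ge e^{2\pi(1-3\eta/2)T}$, and put $L_j=(2\gamma_-)^{-j}$. On $[jT,(j+1)T]$, use Lemma 4.1 with $\varepsilon=e^{-L_{j+1}}/\sqrt2$. Then $\|y(jT)\|\le e^{1-L_j}\|y_0\|$. By Theorem 1.2(i), the control on this interval has norm at most
$$Ce^{\gamma_-L_{j+1}-L_j}\|y_0\|=Ce^{-L_j/2}\|y_0\|.$$
These norms are summable. By (4.1), a bound of the same form holds for $\|y(t)\|_{H^{-d}}$ on the interval. For large $j$ we have $L_j/2\ge e^{2\pi(1-2\eta)t}$ there, which gives the rate.

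Let $d\ge3$. Fix a large $T$ and put $h=0$ on $[0,T]$. On $[2^jT,2^{j+1}T]$, use Lemma 4.1 with $\varepsilon=\exp(-c(2^jT)^{d/(d-2)})$. The costs are uniformly bounded by Theorem 1.2(ii). The control norms are therefore summable, and (4.1) gives the rate with a smaller $c$.

Conversely, suppose an array achieves the rate $\Phi$. Switch the control off at time $t$. Smoothing gives $\|y(t+1)\|\le C\|y(t)\|_{H^{-d}}$. By Lemma 4.1, $\mathcal C(t+1,Ce^{-\Phi(t)})$ stays bounded as $t\to\infty$. For the excluded rates, this contradicts the lower bounds of Theorem 1.2, used with $\eta/2$ when $d=2$. ∎

## 5. Appendix

**Lemma 5.1.** *(i) If $d=2$ and $0<\mu\le K$, then*
$$\frac\mu{2\pi}\Big(\log\frac K\mu+\log2\Big)\le V_{B_{\sqrt K}}(\mu)\le\frac\mu{2\pi}\Big(\log\frac K\mu+1\Big).$$

*(ii) If $d\ge3$ and $\Omega$ is a body, then*
$$\frac2{(2\pi)^d}\int_\Omega\frac{d\xi}{|\xi|^2}\le\kappa(\Omega)<\infty .$$
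*The first inequality is an equality if $d=3$ or $d=4$.*

*Proof.* (i) Put $r=K/\mu\ge1$. Polar coordinates give
$$\frac{4\pi}\mu V_{B_{\sqrt K}}(\mu)=\int_0^r\log\Big|\frac{s+1}{s-1}\Big|\,ds=2\log r+2+\int_0^1\log\Big(1-\frac{s^2}{r^2}\Big)ds.$$
The last integral lies between $2\log2-2$ and $0$.

(ii) The first inequality follows from Fatou's lemma as $\mu\to0$. In polar coordinates,
$$V_\Omega(\mu)=\int_0^\infty w(x)\,x\log\Big|\frac{x+\mu}{x-\mu}\Big|\,dx,\qquad w(x)=\frac{x^{d/2-2}}{2(2\pi)^d}\,\big|\{e\in\mathbb S^{d-1}:\sqrt x\,e\in\Omega\}\big|.$$
For $r>0$,
$$\int_0^rs\log\Big|\frac{s+1}{s-1}\Big|\,ds=r+\frac{r^2-1}2\log\Big|\frac{r+1}{r-1}\Big|\le2r .$$
The inequality is clear for $r\le1$. For $r>1$ it follows from $\operatorname{artanh}\tau\le\tau/(1-\tau^2)$ with $\tau=1/r$. By scaling and the layer-cake formula, every nonincreasing $\tilde w\ge0$ satisfies
$$\int_0^\infty\tilde w(x)\,x\log\Big|\frac{x+\mu}{x-\mu}\Big|\,dx\le2\mu\int_0^\infty\tilde w(x)\,dx.$$

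For $d\ge3$, the function $w$ is bounded by some $\tilde w=Cx^{-1/2}\mathbf 1_{(0,C)}$. Hence $\kappa(\Omega)<\infty$. For $d=3,4$, the function $w$ is itself nonincreasing, because $\Omega$ is star-shaped about $0$. Since $\int w=(2\pi)^{-d}\int_\Omega|\xi|^{-2}d\xi$, this proves the equality (1.2). ∎
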